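# The Minimum Effective Sample Size for Terminating a Gibbs Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov chain Monte Carlo run is commonly stopped once its effective sample size passes a threshold. Vats, Flegal and Jones derived a threshold that involves the target only through its dimension $p$ and stays bounded as $p$ grows. Their guarantee holds one target at a time. How many effective samples are needed for a guarantee that holds over a whole class of targets? We answer this for the deterministic scan Gibbs sampler and the class of all log-concave targets. For rules that see only the draws, the answer is $e^{\Theta(p)}$, up to logarithmic factors. For the lower bound, we construct strongly log-concave targets on which the sampler imitates independent standard normal vectors for $e^{cp}$ iterations, although every coordinate is then wrong by ten standard deviations. No diagnostic based on the draws, from one chain or several, detects this. For the upper bound, we give a rule that is valid in finite samples for every log-concave target and starting point. Two evaluations of the unnormalized density per doubling of the run reduce its requirement from exponential to polynomial in $p$.

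## 1 Introduction

The user of a Markov chain Monte Carlo (MCMC) algorithm must decide from its output whether the run is long enough. Let $F$ be a distribution on $\mathbb R^p$ with mean $\theta$ and covariance matrix $\Lambda$. Let $\{X_t\}$ be an $F$-invariant chain whose sample mean obeys a central limit theorem with covariance matrix $\Sigma$. Building on Glynn and Whitt (1992) and Jones et al. (2006), Vats, Flegal and Jones (2019) define the effective sample size $\mathrm{ESS}=n(|\Lambda|/|\Sigma|)^{1/p}$. They stop when an estimate of it exceeds

$$W_{p,\alpha,\epsilon}=\frac{2^{2/p}\pi}{(p\Gamma(p/2))^{2/p}}\,\frac{\chi^2_{1-\alpha,p}}{\epsilon^2}. \tag{1}$$

At that time the $p$th root of the volume of their confidence ellipsoid is about $\epsilon|\Lambda|^{1/2p}$. The threshold is attractive because it requires no knowledge of the chain and tends to $2\pi e/\epsilon^2$ as $p\to\infty$.

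The supporting theorem fixes the chain and lets $\epsilon\to0$. It does not say how small $\epsilon$ must be, or how much initial simulation is needed before the estimated ESS can be believed. Pengel, Yang and Zhou (2024) give quantitative answers in terms of drift and minorization constants, which the user seldom knows. We ask for a number of effective samples that makes stopping safe for all targets in a class at once.

Some restriction on the class is necessary. Asmussen, Glynn and Thorisson (1992) show that stationarity cannot be detected for general chains. Smola (2026) proves an impossibility theorem for finite lists of diagnostics, and Brown (2026) shows that diagnostics are unreliable for high-dimensional independence samplers. Positive results such as those of Hsu et al. (2019) require a finite state space in which every state is visited. Log-concave targets are a natural middle ground: they have no hidden modes, and they include many posteriors, such as that of logistic regression with a normal prior.

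For the deterministic scan Gibbs sampler on this class we prove the following.

1. Every valid rule that sees only the draws needs $e^{cp}$ effective samples, even when the draws are in fact independent (Theorem 2 and Corollary 2).
2. Some rule that sees only the draws is valid for every log-concave target and starting point. Beyond the chain's actual burn-in, it needs at most $e^{Cp}$ effective samples of the slowest coordinate, up to logarithmic factors (Theorems 1 and 3).
3. If the rule may also evaluate one density ratio each time the run doubles, then $Cp^8$ replaces $e^{Cp}$ (Theorems 1 and 3).

Thus a sufficient number of effective samples that depends essentially only on the dimension does exist. It is exponentially larger than (1), unless the log density is monitored.

Mixing bounds for the Gibbs sampler are known on convex bodies (Narayanan, Rajaraman and Srivastava, 2023; Kook and Vempala, 2026) and for smooth strongly log-concave targets (Ascolani, Lavenant and Zanella, 2024). They take the geometry of the target and the quality of the start as inputs. Our rules are given neither. To our knowledge, none of the three statements above was previously known.

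After an example, Section 2 defines the rules and Section 3 bounds the effective sample size from both sides. Section 4 discusses limitations. Proofs are in the supplementary material.

### 1.1 An Illustrative Example

Suppose $p$ is large and four chains are started from the vague prior $N_p(0,p^2I)$. If the target is $N_p(0,I)$, every iteration returns an independent standard normal vector. Then $\mathrm{ESS}=n$, and for $\epsilon=.05$ the threshold (1) is about $7000$.

Theorem 2 supplies other log-concave targets, each very close to $N_p(10\cdot\mathbf 1,I)$. If one of these is chosen at random, the output of the four chains has almost the same joint law as before, for exponentially many iterations. Trace plots, batch means, ESS and the statistic of Gelman and Rubin (1992) all behave as they do for perfect samples.

The reason is geometric. Where the density is steep, a Gibbs update nearly maximizes it along a line. In high dimensions, a sequence of independent normal updates travels along edges of its own convex hull. A convex potential can therefore be built that descends along exactly this path. The imitation lasts while the draws are in convex position, and our first rule waits until they are not.

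## 2 Termination Rules

Throughout, $F$ has density $f=e^{-V}$, where $V$ is finite and convex on an open convex set $\mathcal X$ and infinite elsewhere. Every log-concave density has such a version. One iteration redraws coordinates $1,\dots,p$ in order from their full conditionals. Write $P$ for the transition kernel and $\Pr_x$ for the law of the chain started at $x\in\mathcal X$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

A termination rule is a stopping time $T$, possibly randomized, that depends on $F$ only through what it observes. It is *draws-only* if it observes only $X_0,X_1,\dots$. It is *valid at level* $\alpha\in(0,1)$ if, for every log-concave $F$ and every $x\in\mathcal X$, it is almost surely finite and

$$\|\Pr_x(X_T\in\cdot)-F\|_{TV}\le\alpha .$$

Our rules perform a check for each $n\in\{2,4,8,\dots\}$. With $C_0\ge1$ a sufficiently large universal constant, set

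$$L=\log(10np/\alpha),\qquad D=\left(\frac{n}{C_0\,p^6L^5}\right)^{1/2}. \tag{2}$$

For $j=1,\dots,4$, batch $j$ consists of the draws $X_t$ with $jn<t\le(j+1)n$, and $H_j$ is their convex hull. Let $w_i$ be the range of coordinate $i$ in batch 2. Let $\rho$ be the largest number for which some point $z$ satisfies

$$z\pm p\rho w_ie_i\in H_2,\qquad i=1,\dots,p .$$

This is a linear program. Take the lexicographically smallest optimal $z$ and put $s_i=\rho w_i$.

**Condition 1.** For every $i$ we have $s_i>0$,
$$|X_{t,i}-z_i|\le Ds_i\quad(n\le t\le 5n),\qquad |X_{t,i}-X_{t-1,i}|\ge e^{-4L}s_i\quad(n<t\le5n).$$

**Condition 2.** Some draw in batch 1 lies in $H_4$.

**Condition 3.** $\log f(X_{5n})-\log f(X_{2n})\le 6pL$.

Condition 1 says that the chain keeps moving but spreads much less than a free random walk would. Each of Conditions 2 and 3 excludes a sustained climb in density.

Let $T_X=6n$ for the first $n$ at which Conditions 1 and 2 hold. Let $T_f=6n$ for the first $n$ at which Conditions 1 and 3 hold. The rule $T_X$ is draws-only, and $T_f$ does not need the normalizing constant of $f$.

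**Theorem 1.** *For every $p\ge1$ and $\alpha\in(0,1)$, both $T_X$ and $T_f$ are valid at level $\alpha$.*

No smoothness, strong convexity, rate of ergodicity or warm start is assumed. Since the starting point is arbitrary, a rule can be applied repeatedly along one run. This gives a fixed-volume procedure with finite-sample coverage.

**Corollary 1.** *Let $N=\lceil C(p^2+\epsilon^{-2})/\alpha\rceil$. Apply either rule $N$ times in succession at level $\alpha/(2N)$. Let $\theta_N$ and $\Lambda_N$ be the sample mean and covariance of the $N$ terminal states. For every log-concave target and starting point, the ellipsoid*
$$\mathcal C=\{\vartheta:(\theta_N-\vartheta)^T\Lambda_N^{-1}(\theta_N-\vartheta)\le 8p/(\alpha N)\}$$
*satisfies $\Pr(\theta\in\mathcal C)\ge1-\alpha$ and $\mathrm{Vol}(\mathcal C)^{1/p}\le\epsilon|\Lambda_N|^{1/2p}$.*

## 3 Effective Sample Size

### 3.1 Lower Bound for Effective Sample Size

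Consider $k$ chains of $n$ iterations each, and let $m=knp$ be the total number of coordinate updates. Call starting points $x^1,\dots,x^k$ *dispersed* if $\|x^j\|_\infty\le p^2$ and $|x^j_p|\ge\sqrt p$ for all $j$, and the numbers $|x^j_p|$ differ pairwise by more than $1/m$. For fixed $k$, independent draws from $N_p(0,p^2I)$ are dispersed with probability tending to one as $p\to\infty$.

**Theorem 2.** *There are universal constants $c,C,p_0$ with the following property. If $p\ge p_0$, $m=knp\le e^{cp}$ and $\mu\in[-10,10]^p$, there is a random density*
$$f(x)\propto\exp\{-\|x-\mu\|^2/2-W(x)\},\qquad W:\mathbb R^p\to[0,\infty)\ \text{convex},$$
*such that:*

*(a) Every realization satisfies $\|F-N_p(\mu,I)\|_{TV}\le1/m$ and $\|\theta-\mu\|\le2/\sqrt m$.*

*(b) Fix any dispersed starting points, draw $f$, and run $k$ independent Gibbs samplers for $f$ from these points. The joint law of their $kn$ draws is within $C/m$ in total variation of that of independent $N_p(0,I)$ vectors.*

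Now fix one dispersed starting point, and let $\Pr_0$ refer to the target $N_p(0,I)$. Under $\Pr_0$ the univariate and multivariate effective sample sizes all equal the run length.

**Corollary 2.** *There are universal $c$ and $p_0$ such that the following hold for every $p\ge p_0$ and every draws-only rule $T$.*

*(a) If $T$ is valid at level $\alpha$, then $\Pr_0(T\le e^{cp})\le\alpha+e^{-cp}$.*

*(b) Suppose the rule reports a convex region $\mathcal C$ that covers $\theta$ with probability at least $1-\alpha$ for every log-concave target. Then*
$$\Pr_0\big(T\le e^{cp},\ \mathrm{Vol}(\mathcal C)^{1/p}\le10\big)\le\alpha+e^{-cp}.$$

*Remark 1.* The function $W$ that we construct is $m^{26}$-Lipschitz. Convolving it with a normal density of standard deviation $m^{-29}$ changes it by at most $m^{-2}$. Hence Theorem 2 also holds, with different constants, for smooth strongly log-concave targets whose condition number is polynomial in $m$.

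*Remark 2.* The construction draws on three earlier ideas. Maxima of affine functions are the classical hard instances in convex optimization (Nemirovski and Yudin, 1983). Bolte and Pauwels (2022) use convex interpolation to make coordinate descent cycle in the plane. High-dimensional normal samples span neighborly polytopes (Donoho and Tanner, 2005).

### 3.2 Upper Bound for Effective Sample Size

Let $\kappa=\max_i\Lambda_{ii}(\Lambda^{-1})_{ii}$ be the largest variance inflation factor of $F$. When the stationary autocovariances are summable, the univariate effective sample sizes $\mathrm{ESS}_i=n\Lambda_{ii}/\Sigma_{ii}$ satisfy

$$\min_i\mathrm{ESS}_i\le n/\kappa . \tag{3}$$

**Theorem 3.** *Let $F$ be log-concave, let $X_0$ have any law $\nu$ on $\mathcal X$, and let $n$ be a power of two. If $n/\kappa\ge Cp^8L^9$, then*
$$\Pr(T_f>6n)\le\|\nu P^n-F\|_{TV}+\alpha/n .$$
*If $n/\kappa\ge Cp^8e^{5p}L^9$, the same bound holds for $T_X$.*

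The total variation term represents the chain's actual burn-in, which the rules do not know. By (3), the remaining requirement is met by the time the slowest coordinate has $Cp^8L^9$ effective samples for $T_f$, or $Cp^8e^{5p}L^9$ for $T_X$.

*Remark 3.* Under $\Pr_0$ we have $\kappa=1$ and no burn-in. For fixed $\alpha<1/2$, the smallest median run length among valid draws-only rules therefore lies between $e^{cp}$ and $e^{Cp}$ for large $p$. The median run length of $T_f$ is polynomial in $p$.

## 4 Discussion

These results do not contradict the fixed-target theorem of Vats, Flegal and Jones (2019). They show what a uniform version of it costs. No improvement in estimating $\Sigma$, and no other summary of the draws, avoids an exponential threshold, even for strongly log-concave targets. The practice of monitoring the log posterior alongside the parameters thus has a precise justification: it can save an exponential amount of simulation.

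Our constants are not explicit and the power $p^8$ is unlikely to be sharp, so the rules are not proposed as practical replacements for (1). The lower bound uses a scan order that is fixed in advance. We do not know whether a random scan permits a polynomial draws-only rule.

# Supplementary Material

## A Preliminary Results

We use four standard facts about a log-concave probability density $f=e^{-V}$.

**(F1)** For $0\le u<1$, $E_Fe^{u(V-\inf V)}\le(1-u)^{-p}$. Consequently $E_F(V-\inf V)\le p$. To see this, integrate $f((1-u)x+uy)\ge f(x)^{1-u}f(y)^u$ over $x$ and take the supremum over $y$.

**(F2)** If $B=-B$ is convex and $F(B)\ge4/5$, then $F((tB)^c)\le2^{-t-1}$ for $t\ge1$ (Borell, 1974).

**(F3)** If $Y$ is an affine functional with mean 0 and variance 1 under $F$, its density is at most 1, $\Pr(Y\ge0)\ge1/e$, and $\Pr(|Y|>t)\le e^{1-t}$ (Lovász and Vempala, 2007, Section 5).

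**(F4)** If the support has diameter $d$, then $\mathrm{Var}_F\phi\le Cd^2E_F\|\nabla\phi\|^2$ for smooth $\phi$ (Kannan, Lovász and Simonovits, 1995; Bobkov, 1999).

**Lemma 1.** *Let $P(x,y)$ denote the transition density of one iteration.*

*(a) $P(x,y)\le\{f(y)/f(x)\}^{1/2}\prod_i|y_i-x_i|^{-1}$.*

*(b) Let $d_i>0$, $Z\ge1$, $h>0$, $j\ge1$ and $B=\prod_i[x_i-Zd_i,x_i+Zd_i]$. Then*
$$\Pr_x\big(|X_{1,i}-x_i|\ge d_i/Z\ \text{for all } i;\ X_1,X_j\in B;\ V(X_j)>V(x)+h\big)\le2(2Z^2)^pe^{-h/2}.$$

*(c) If $B$ is an open axis-parallel box, the Gibbs transition density for $F(\cdot\mid B)$ is at least $P(x,y)$ for $x,y\in B\cap\mathcal X$.*

*Proof.* Let $y^{(i)}=(y_1,\dots,y_i,x_{i+1},\dots,x_p)$. If all these points lie in $\mathcal X$, then
$$P(x,y)=\prod_i\frac{f(y^{(i)})}{\int f(y^{(i)}+ue_i)\,du},$$
and otherwise $P(x,y)=0$. By log-concavity and Jensen's inequality, the $i$th denominator is at least $|y_i-x_i|\{f(y^{(i-1)})f(y^{(i)})\}^{1/2}$. The product telescopes, which gives (a). If $x,y\in B$, then every $y^{(i)}$ is in $B$, and restricting $f$ to $B$ decreases the denominators. This gives (c).

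For (b), let $S=B\cap\{V>V(x)+h\}$ and $b=\prod_i(Z/d_i)$, so that $b\,\mathrm{Vol}(B)=(2Z^2)^p$. Work on the event that the first move is as large as stated. By (a), $X_1\in S$ has probability at most $b\,\mathrm{Vol}(B)e^{-h/2}$. On $B\setminus S$, the law of $X_1$ is at most $be^{h/2}f(x)^{-1}F$. Since $F$ is invariant and $F(S)\le\mathrm{Vol}(B)f(x)e^{-h}$, this part also contributes at most $b\,\mathrm{Vol}(B)e^{-h/2}$. ∎

For an integrable function $\tilde f\ge0$ define
$$\mathcal E_{\tilde f}(\phi)=\sum_{i=1}^p\inf_{h_i}\int(\phi-h_i)^2\tilde f ,$$
where $h_i$ ranges over functions that do not depend on $x_i$. This quantity is increasing in $\tilde f$.

Let $R\ge2p$. Call a log-concave function $\tilde f=e^{-\tilde V}$ *$(D,R)$-regular* if it vanishes outside $(-D,D)^p$ and $\tilde V\le\inf\tilde V+R$ on $(-1,1)^p$. Write $\tilde F$ for its normalization.

**Lemma 2.** *If $\tilde f$ is $(D,R)$-regular, then for every $\phi\in L^2(\tilde f)$,*
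$$\inf_{b\in\mathbb R}\int(\phi-b)^2\tilde f\le CpR^2D^2\,\mathcal E_{\tilde f}(\phi).$$

Kook and Vempala (2026) bound the spectral gap for uniform densities through the divergence equation, and we borrow that point of view. The operator below is a truncated adjoint of Bogovskii's solution of that equation. The Fourier estimate follows Durán (2012).

*Proof.* Norms are those of $L^2(\tilde f)$ unless stated otherwise. By density, it suffices to prove the bound with $\sum_i\|\psi_i\|^2$ in place of $\mathcal E_{\tilde f}(\phi)$, where $\psi_i=\phi-h_i$ and the functions $\phi,h_i$ are smooth and bounded. Note that $\partial_i\psi_i=\partial_i\phi$.

Fix a smooth probability density $\omega$ with compact support in $(-1,1)$. Put $\chi_0=\omega'$ and $\chi_1(r)=(r\omega(r))'$. For $0<s\le a:=1/R$ and $l\in\{0,1\}$ define
$$M_s\phi(x)=\int\phi((1-s)x+su)\prod_j\omega(u_j)\,du,$$
$$A_s^{i,l}\psi(x)=\int\psi((1-s)x+su)\,\chi_l(u_i)\prod_{j\ne i}\omega(u_j)\,du .$$
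Integration by parts in $u_i$ gives
$$\partial_sM_s\phi=\frac1s\sum_i\big(x_iA_s^{i,0}\psi_i-A_s^{i,1}\psi_i\big),\qquad \partial_iM_s\phi=-\frac{1-s}{s}A_s^{i,0}\psi_i. \tag{4}$$

Fix $i,l$ and drop these indices. We claim that $A_a$ and $S=\int_\eta^aA_s\,ds/s$ have operator norm at most $C$, uniformly in $\eta\in(0,a)$.

First consider Lebesgue measure. We have
$$|\widehat{A_s\psi}(\xi)|\le(1-s)^{-p}\,\Big|\hat\psi\Big(\frac{\xi}{1-s}\Big)\Big|\,\Big|\hat\chi\Big(\frac{s\xi_i}{1-s}\Big)\Big| .$$
Since $(1-a)^{-p}\le2$, this bounds $A_a$. Since $\hat\chi$ is a Schwartz function with $\hat\chi(0)=0$, the integral $J=\int_0^\infty|\hat\chi(r)|\,dr/r$ is finite. Also $\int_0^a|\hat\chi(s\xi_i/(1-s))|\,ds/s\le J$. The Cauchy–Schwarz inequality in $s$, followed by the substitution $\zeta=\xi/(1-s)$, gives
$$\int|\widehat{S\psi}|^2\le J\int_\eta^a\frac{ds}{s}(1-s)^{-p}\int|\hat\psi(\zeta)|^2|\hat\chi(s\zeta_i)|\,d\zeta\le2J^2\int|\hat\psi|^2 .$$

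Next let $K_t=\{\tilde V<t\}$. Convexity and regularity give
$$\tilde V((1-s)x+su)\le\tilde V(x)+1\qquad(s\le a,\ u\in(-1,1)^p). \tag{5}$$
Hence $S\psi=S(\psi1_{K_{t+1}})$ on $K_t$, so $\int_{K_t}(S\psi)^2dx\le C\int_{K_{t+1}}\psi^2dx$. The same holds for $A_a$. Integrating against $e^{-t}dt$ proves the claim.

Integrate the first identity in (4) over $(\eta,a)$ and let $\eta\to0$. The claim and Fatou's lemma give
$$\|\phi-M_a\phi\|^2\le CpD^2\sum_i\|\psi_i\|^2 .$$
The second identity gives $\int\|\nabla M_a\phi\|^2\tilde f\le CR^2\sum_i\|\psi_i\|^2$. Apply (F4) to $M_a\phi$, with $d\le2D\sqrt p$, to finish. ∎

Let $\Pi_i$ be conditional expectation under $F$ given all coordinates but the $i$th. It is an orthogonal projection in $L^2(F)$, and $P=\Pi_1\cdots\Pi_p$. Put $\phi_{p+1}=\phi$ and $\phi_i=\Pi_i\phi_{i+1}$. Then
$$\|\phi\|^2-\|P\phi\|^2=\sum_i\|\phi_{i+1}-\phi_i\|^2. \tag{6}$$

**Lemma 3.** *Let $\tau(D,R)=Cp^3R^2D^2$ with $C$ sufficiently large.*

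*(a) If $f$ is $(D,R)$-regular, then $P$ and its adjoint have norm at most $e^{-1/\tau}$ on the mean-zero functions in $L^2(F)$.*

*(b) Suppose $\tilde f\le f$ is $(D,R)$-regular, $\tilde f=f$ on $A$, and $\tilde F(A)\le1-\delta$. Then the stationary chain for $F$ satisfies*
$$\Pr(X_1,\dots,X_n\in A)\le F(A)\,e^{-\delta(n-1)/\tau}.$$

*Proof.* Since $\|\phi-\Pi_i\phi\|\le\|\phi-\phi_i\|$, identity (6) implies $\mathcal E_f(\phi)\le p^2(\|\phi\|^2-\|P\phi\|^2)$. With Lemma 2 this proves (a).

If $\phi$ vanishes off $A$, the Cauchy–Schwarz inequality gives $\inf_b\int(\phi-b)^2\tilde f\ge\delta\int\phi^2f$. Since $\mathcal E_{\tilde f}\le\mathcal E_f$, we obtain $\|P\phi\|\le e^{-\delta/\tau}\|\phi\|$. The probability in (b) equals $\langle1_A,(1_AP)^{n-1}1_A\rangle$, and the bound follows. ∎

**Ergodicity.** By Halperin (1962), powers of a finite product of orthogonal projections converge strongly to the projection onto the intersection of their ranges. Here that intersection consists of the constants, because $\mathcal X$ is open and connected. Since $P(x,\cdot)\ll F$ and $L^2(F)$ is dense in $L^1(F)$,
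$$\|P^n(x,\cdot)-F\|_{TV}\to0\qquad\text{for every }x\in\mathcal X. \tag{7}$$

**Proof of (3).** Let $g=x_i-\theta_i$ and $\phi=(I-sP)^{-1}g$ for $0<s<1$. As $s\uparrow1$,
$$\|\phi\|^2-s^2\|P\phi\|^2=2\langle g,\phi\rangle-\|g\|^2\to\Sigma_{ii}.$$
In particular $(1-s)\|\phi\|\to0$. For $j\ne i$, the difference $\phi_{j+1}-\phi_j$ is orthogonal to $g$. Thus, by (6),
$$\Lambda_{ii}=\langle g,\phi-P\phi\rangle+o(1)=\langle g-\Pi_ig,\phi_{i+1}-\phi_i\rangle+o(1)\le\|g-\Pi_ig\|\,\Sigma_{ii}^{1/2}+o(1).$$
The quantity $\|g-\Pi_ig\|^2$ is at most the residual variance of linear regression, which is $1/(\Lambda^{-1})_{ii}$. Hence $\Sigma_{ii}\ge\Lambda_{ii}^2(\Lambda^{-1})_{ii}$. ∎

## B Proof of Theorem 1

Let $T$ be either rule. It is almost surely finite by (7) and Theorem 3, whose proof does not use Theorem 1. Fix $n$, write $\mathcal F_t=\sigma(X_0,\dots,X_t)$, and let $\mathcal N=\{T=6n\}\in\mathcal F_{5n}$. We show that for every Borel set $S$,
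$$\Pr(\mathcal N,\ X_{6n}\in S)\le\Pr(\mathcal N)F(S)+4e^{-2L}. \tag{8}$$
Summing over $n$ then proves the theorem. Condition 1 forces $D\ge p$, so we assume this. Note also that $2D\le e^L$.

**Step 1: the log density varies little.** For $n<t<u\le5n$, apply Lemma 1(b) at time $t$ with $d_i=|X_{t,i}-X_{t-1,i}|$, $Z=e^{5L}$ and $h=32pL$. Condition 1 implies the restrictions on the moves in that lemma. There are at most $16n^2\le e^{2L}$ pairs. So outside an event of probability $e^{-2L}$, Condition 1 implies
$$V(X_u)\le V(X_t)+32pL\qquad(n<t<u\le5n).$$

Each of Conditions 2 and 3 provides a draw $X_{t_1}$ in batch 1 and a draw $X_{t_4}$ in batch 4 with $V(X_{t_1})\le V(X_{t_4})+6pL$. For Condition 2 this follows from the convexity of $V$. For every draw $X_u$ in batches 2 and 3 we then have
$$V(X_{t_1})-38pL\le V(X_u)\le V(X_{t_1})+32pL .$$

Condition on $\mathcal F_{3n}$. If some $s_i=0$ the check fails. Otherwise translate and rescale the coordinates so that $z=0$ and $s_i=1$; the Gibbs sampler is equivariant under this change. Let $v$ be the maximum of $V$ over batch 2. Since $[-1,1]^p\subset H_2$, we have $V\le v$ on this cube. Put
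$$R=70pL,\qquad A=\{x:\|x\|_\infty\le D,\ |V(x)-v|\le R\},\qquad B=(-D,D)^p .$$
Let $\mathcal G$ be the event that $X_{3n},\dots,X_{4n}\in A$ and $|X_{3n+1,i}-X_{3n,i}|\ge e^{-4L}$ for all $i$. We have shown that $\mathcal N\setminus\mathcal G$ has unconditional probability at most $e^{-2L}$.

For the rest of the proof, probabilities are conditional on $\mathcal F_{3n}$, and we assume $X_{3n}\in A$. Let $\nu_1$ be the law of $X_{3n+1}$, restricted to the values that $\mathcal G$ allows. By Lemma 1(a), $\nu_1\le MF$ for a constant $M$ satisfying
$$MF(A)\le(2De^{4L})^pe^{2R}\le e^{145pL}. \tag{9}$$

**Step 2: the chain leaves a set of small mass.** Define
$$\tilde f=\min(f,e^{-v+2R})\,1_{3B}.$$
This function is $(3D,2R)$-regular, is at most $f$, and equals $f$ on $A$. By (2), $\tau=\tau(3D,2R)$ satisfies $n/\tau\ge cC_0pL$. If $\tilde F(A)\le0.9$, then Lemma 3(b) and (9) give
$$\Pr(\mathcal G)\le e^{145pL-(n-1)/(10\tau)}\le e^{-2L}$$
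for $C_0$ large. So assume from now on that $\tilde F(A)>0.9$.

**Step 3: little mass is hidden.** If the cap in the definition of $\tilde f$ were active somewhere, then $\tilde V-\inf\tilde V\ge R$ on $A$. By (F1) this contradicts $\tilde F(A)>0.9$. Hence $\tilde F=F(\cdot\mid3B)$ and $F(B)>0.9F(3B)$.

Suppose $F(B)<0.8$. By continuity, $F(B)=0.8F(tB)$ for some $t>3$. Applying (F2) to $F(\cdot\mid tB)$ gives $F(3B)\ge\frac{15}{16}F(tB)$. Then $F(B)<0.9F(3B)$, a contradiction.

Therefore $F(B)\ge0.8$ and $F(A)\ge0.72$. By (F1), $\inf V\ge v-R-2p\ge v-2R$. With $B'=10LB$, it follows that $f1_{B'}$ is $(10LD,2R)$-regular. By (F2), $F(B'^c)\le e^{-6L}$.

**Step 4: the terminal state.** By Lemma 1(c), the law of $X_{4n}$ restricted to $\mathcal G$ is at most $\nu_1\tilde P^{n-1}$, where $\tilde P$ is the Gibbs kernel for $\tilde F$. By (9) and Lemma 3(a), the density of this measure with respect to $\tilde F$ has $L^2(\tilde F)$ norm at most
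$$1+2e^{145pL-(n-1)/\tau}\le2 .$$
Its density with respect to $F$ therefore has $L^2(F)$ norm at most 3. Neither running the chain further nor restricting to a smaller event increases this norm. So the law $\nu$ of $X_{5n}$ restricted to $\mathcal N\cap\mathcal G$ obeys the same bound.

By the Cauchy–Schwarz inequality, the chain started from $\nu$ is outside $B'$ at one of the times $0,\dots,n$ with probability at most $3\{(n+1)e^{-6L}\}^{1/2}\le e^{-2L}$. The remaining paths are dominated by the sampler for $F(\cdot\mid B')$, by Lemma 1(c). Put $\tau'=\tau(10LD,2R)$, so that $n/\tau'\ge cC_0pL$ by (2). Lemma 3(a) gives
$$\nu P^n(S)\le\nu(\mathbb R^p)F(S\mid B')+3e^{-n/\tau'}+e^{-2L}\le\nu(\mathbb R^p)F(S)+3e^{-2L}.$$
Combine this with Step 2, average over $\mathcal F_{3n}$, and add the exceptional probability from Step 1. This proves (8). ∎

**Proof of Corollary 1.** By the strong Markov property, the terminal states are jointly within $\alpha/2$ of $N$ independent draws $Y_j$ from $F$. By affine invariance of the ellipsoid, take $\theta=0$ and $\Lambda=I$. Then $E\|\theta_N\|^2=p/N$. By (F3), the expected squared Frobenius norm of $N^{-1}\sum_jY_jY_j^T-I$ is at most $Cp^2/N$.

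Markov's inequality shows that, with probability at least $1-\alpha/2$, both $\|\theta_N\|^2\le4p/(\alpha N)$ and $\Lambda_N\succeq I/2$. On this event $\theta\in\mathcal C$. The volume bound holds because the unit ball has volume at most $(2\pi e/p)^{p/2}$. ∎

## C Proof of Theorem 2

We generate many normal trajectories in advance, which we call scripts. We then build a convex potential that makes the sampler follow one of them. The last coordinate of the starting point selects the script. Throughout, $p$ is sufficiently large.

**Step 1: scripts and supporting directions.** Update number $t\in\mathbb Z$ acts on the coordinate $i(t)\equiv t\pmod p$. A script is a sequence $(\zeta_t)_{t\in\mathbb Z}$ of independent standard normal variables. Let $y_t\in\mathbb R^p$ be its state after update $t$, so that coordinate $i(u)$ of $y_t$ equals $\zeta_u$ for $t-p<u\le t$.

Let $q=\lfloor(p-1)/2\rfloor$. Define $g_t\in\{-1,0,1\}^p$ by setting, for $j=1,\dots,q$,
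$$g_{t,i(t+j)}=\operatorname{sign}(\zeta_{t+j-p}-\zeta_{t+j}),\qquad g_{t,i(t-j)}=\operatorname{sign}(\zeta_{t-j}-\zeta_{t-j-p}),$$
with all other entries zero. These $2q$ coordinates are distinct, and $g_{t,i(t)}=0$. Take independent scripts indexed by $\ell=0,\dots,m^3$.

We examine $g_t\cdot(y_t-y_s)$ in three cases.

- If $t<s\le t+q$, it equals $\sum_{j=1}^{s-t}|\zeta_{t+j}-\zeta_{t+j-p}|$.
- If $t-q-1\le s<t$, it equals $\sum_{j=1}^{t-s-1}|\zeta_{t-j}-\zeta_{t-j-p}|\ge0$.
- For all other $s\ne t$, it is a sum of $2q$ independent terms, one per coordinate, of the form $\operatorname{sign}(\xi-\xi')(\xi-\xi'')$.

In the third case $\xi,\xi'$ are independent standard normals, and $\xi''$ is $\xi$, or $\xi'$, or a third independent standard normal. The corresponding means are $0$, $2/\sqrt\pi$ and $1/\sqrt\pi$. At least $q$ of the terms have $\xi''\ne\xi$. The terms are uniformly sub-Gaussian, so the sum is at least 1 except with probability $e^{-c'p}$, where $c'$ is universal.

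The same bound holds when $y_s$ is replaced by a state of another script, or by an independent $N_p(\mu,I)$ vector. In those cases every term has mean $1/\sqrt\pi$.

Put $b=\sqrt p-2$, and let $s,t$ range over $p,\dots,np$. Call the family of scripts *good* if it has the following properties.

**(G1)** $|\zeta_u^\ell|\le b-1$ for all $\ell$ and $1\le u\le np$.

**(G2)** $g_t^\ell\cdot(y_t^\ell-y_s^{\ell'})\ge m^{-5}$ if $\ell\ne\ell'$ or $s>t$, and this quantity is nonnegative otherwise.

**(G3)** The set
$$\mathcal K=\{x:\|x\|_\infty\le b,\ \ g_t^\ell\cdot(y_t^\ell-x)\ge m^{-5}\ \text{for all }t,\ell\}$$
has $N_p(\mu,I)$ probability at least $1-1/m$.

At most $2m^4$ differences $|\zeta^\ell_u-\zeta^\ell_{u-p}|$ are relevant, and each is below $m^{-5}$ with probability at most $m^{-5}$. Use a union bound for (G1) and (G2), and Markov's inequality for (G3). After decreasing $c'$, the family fails to be good with probability at most $2/m+Cm^8e^{-c'p}$. This is at most $3/m$ when $m\le e^{c'p/10}$.

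**Step 2: the potential.** Set
$$\beta=2m^6,\qquad\delta=\frac1{8m^7},\qquad\gamma=\frac1{4m^3}.$$
Partition the line into a fixed grid of intervals of length $\delta$. Let $J_t^\ell$ be the interval containing $\zeta_t^\ell$, and let $d_t^\ell(x)$ be the distance from $x_{i(t)}$ to $J_t^\ell$.

Let $\upsilon$ be an independent uniform variable on $[0,1]$. Put $b_\ell=\sqrt p+(\ell-\upsilon)/m$ and
$$\lambda_\ell(x)=(|x_p|-b)^2-(|x_p|-b_\ell)^2=2(b_\ell-b)(|x_p|-b)-(b_\ell-b)^2 .$$
Since $b_\ell-b\ge1$, this function is convex, and it is at most $-1$ when $|x_p|\le b$. Define the convex functions
$$\phi_0^\ell=m^{10}\lambda_\ell+\gamma\sum_{u=1}^{p-1}d_u^\ell,$$
$$\phi_t^\ell(x)=m+1-t+\beta\,g_t^\ell\cdot(x-y_t^\ell)+\gamma\,d_t^\ell(x)\qquad(p\le t\le np).$$
Let $U$ be the maximum of zero and all these functions. Set $W=m^{13}U$ if the family is good, and $W=0$ otherwise.

Suppose the family is good. On the cube $[-p^2,p^2]^p$, the terms carrying the factor $\gamma$ total at most $1/2$ in each function. On the same cube $\phi_t^\ell\le5m^9$ for $t\ge p$.

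On $\mathcal K$ every $\phi_0^\ell$ is negative, and $\phi_t^\ell\le m-2m+1/2<0$. Thus $W=0$ on $\mathcal K$. By (G3), the density of $F$ with respect to $N_p(\mu,I)$ is at least 1 on $\mathcal K$ and at most $m/(m-1)$ everywhere. The first bound gives total variation distance at most $1/m$. The second gives $\chi^2$ divergence at most $1/(m-1)$, and hence $\|\theta-\mu\|\le(m-1)^{-1/2}$ by the Cauchy–Schwarz inequality. This proves (a).

**Step 3: the active function.** Assign to a starting point $x$ the index $\ell$ for which $b_\ell$ is nearest to $|x_p|$. Dispersed starting points receive distinct indices. Except with probability $2k/m^2$ over $\upsilon$, none of the numbers $|x_p^j|$ is within $m^{-3}$ of a midpoint between consecutive $b_\ell$. In that case
$$\lambda_\ell(x)\ge3,\qquad\lambda_\ell(x)-\lambda_{\ell'}(x)\ge2m^{-4}\quad(\ell'\ne\ell). \tag{10}$$

Fix one chain and its index $\ell$. Let $Q_t$ be the set of states it can occupy after update $t$ if every update $u\le t$ has landed in $J_u^\ell$. We claim that
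$$U=\phi_0^\ell\ \text{ on }Q_t\quad(1\le t<p),\qquad U=\phi_t^\ell\ \text{ on }Q_t\quad(p\le t\le np). \tag{11}$$

For $t<p$, the last coordinate still has its starting value. By (10), $\phi_0^\ell\ge3m^{10}>5m^9$, and $\phi_0^\ell$ exceeds every other $\phi_0^{\ell'}$.

For $t\ge p$, points of $Q_t$ satisfy $\|x-y_t^\ell\|_\infty\le\delta$, and $\beta p\delta\le1/4$. Hence $\phi_t^\ell\ge m-t+3/4>0$ there. We compare this with each of the other functions.

- If $u>t$, then (G2) gives $\phi_u^\ell\le m+1-u+1/4+1/2\le m-t+3/4$.
- If $u\ge p$ and either $u<t$ or $\ell'\ne\ell$, then (G2) gives $\phi_u^{\ell'}\le m-2m+3/4<0$.
- Every $\phi_0^{\ell'}$ is negative, by (G1).

This proves (11).

**Step 4: the sampler follows its script.** Suppose all updates before $t$ have landed in their intervals, and consider the line used by update $t$. Its segment $\{x_{i(t)}\in J_t^\ell\}$ lies in $Q_t$. Along the whole line, the function named in (11) equals a constant plus $\gamma d_t^\ell$. Therefore $W$ is constant on the segment. Elsewhere on the line it exceeds that constant by at least $m^{13}\gamma d_t^\ell\ge m^9d_t^\ell$.

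The logarithm of the $N(\mu_{i(t)},1)$ density is concave, and its slope on $J_t^\ell$ is at most $p$ in absolute value. So the update misses $J_t^\ell$ with probability at most
$$\frac{C}{(m^9-p)\delta}\le\frac{C}{m^2}.$$
Given that it lands in $J_t^\ell$, its law is $N(\mu_{i(t)},1)$ conditioned on that interval. This is within $C\delta$ of $N(0,1)$ conditioned on the same interval.

There are $m$ updates in all. Given a good family and a value of $\upsilon$ satisfying (10) for every chain, their joint law is therefore within $C/m$ of that of independent standard normals conditioned on the prescribed intervals. Averaged over all scripts, these conditioned variables are exactly independent standard normals, because distinct chains use distinct scripts. Adding the exceptional probabilities from Steps 1 and 3 proves (b). ∎

**Proof of Corollary 2.** Take $k=1$ and $n=\lfloor e^{c_1p}/p\rfloor$, where $c_1\le1$ is the constant in Theorem 2.

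For (a), let $\mu=10\cdot\mathbf 1$ and $S=\{x:\sum_ix_i\le5p\}$. Each target in Theorem 2 has $F(S)\le1/m+e^{-12p}$. Validity and Theorem 2(b) give
$$\Pr_0(T\le n,\ X_T\in S)\le\alpha+C/m .$$
Adding the starting point to $S$ does not change $F(S)$. Under $\Pr_0$, all of $X_0,\dots,X_n$ then lie in $S$ except with probability $ne^{-12p}$.

For (b), let $\mu$ be uniform on $[-10,10]^p$. Put $\eta=2/\sqrt m$ and $\mathcal A=\{T\le n,\ \mathrm{Vol}(\mathcal C)\le10^p\}$. Coverage and Theorem 2 give
$$\Pr_0\big(\mathcal A,\ \mu\notin\mathcal C+[-\eta,\eta]^p\big)\le\alpha+C/m ,$$
where $\mu$ is now independent of the draws.

Intersect $\mathcal C$ with $[-10-\eta,10+\eta]^p$ and add the segments $[-\eta,\eta]e_i$ one at a time. By convexity, each addition increases the volume by at most $2\eta(20+4\eta)^{p-1}$. So on $\mathcal A$, the conditional probability that $\mu\in\mathcal C+[-\eta,\eta]^p$ is at most $2^{-p}+p\eta$. Both claims follow with $c=c_1/3$. ∎

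## D Proof of Theorem 3

At the price of $\|\nu P^n-F\|_{TV}$, assume $X_n\sim F$. We show that the check at $n$ fails with probability at most $7e^{-2L}\le\alpha/n$. Translate and rescale so that $\theta=0$ and $\Lambda_{ii}=1$.

**Step 1: deep points.** Let $\mathcal D_\delta$ be the set of points $y$ such that every closed halfspace containing $y$ has probability at least $\delta$. It is convex. By (F3), $\mathcal D_{1/4}$ contains the ellipsoid $\{y:\|\Lambda^{-1/2}y\|\le1/10\}$. In particular it contains the points $\pm re_i$, where $r=1/(10\sqrt\kappa)$, and hence the cube $[-r/p,r/p]^p$.

By (F1), the convex set $K=\{V\le\inf V+5p\}$ has probability at least $4/5$. A separating hyperplane argument therefore gives $\mathcal D_{1/4}\subset K$.

Let $B=(-4L,4L)^p$. By (F3), $F(B^c)\le pe^{1-4L}$. So all of $X_n,\dots,X_{5n}$ lie in $B$ except with probability $e^{-2L}$, and we work on this event. After rescaling by $r/p$, the function $f1_B$ is $(4Lp/r,5p)$-regular.

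Suppose $\delta\le 1/4$ and $n\delta\ge Cp^8\kappa L^3$. Then $F(B^c)\le\delta/8$. By Lemma 3(b), a given batch stays in $B$ and misses a given set of probability at least $\delta/4$ with probability at most
$$\exp\{-cn\delta/(p^7\kappa L^2)\}. \tag{12}$$

**Step 2: convex hulls contain the deep points.** We claim that, for such $\delta$ and a given $j$, $\mathcal D_\delta\subset H_j$ except with probability $e^{-2L}$.

Write $\xi=\Lambda^{-1/2}x$ and $b=(8p/\delta)^{1/2}$, so that $F(\|\xi\|>b)\le\delta/8$. Take a net of the unit sphere with mesh $\delta/(8b)$. It can be chosen with at most $(24b/\delta)^p\le e^{CpL}$ points. For $u$ in the net, let $q_u$ be the upper $\delta/2$ quantile of $u\cdot\xi$. The set
$$S_u=\{\|\xi\|\le b,\ u\cdot\xi\ge q_u\}$$
has probability at least $\delta/4$. By (12), batch $j$ visits every $S_u$ except with probability $e^{-2L}$.

Suppose it does, and let $y\notin H_j$. Choose a unit vector $v$ with $v\cdot\xi(y)>v\cdot\xi(X_t)$ throughout the batch, and let $u$ be the nearest net point. Then $v\cdot\xi(y)>q_u-\delta/8$. The halfspace $\{v\cdot\xi\ge v\cdot\xi(y)\}$ is therefore contained in
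$$\{\|\xi\|>b\}\cup\{u\cdot\xi\ge q_u-\delta/4\}.$$
By (F3) its probability is at most $\delta/8+\delta/2+\delta/4<\delta$. So $y\notin\mathcal D_\delta$, which proves the claim.

**Step 3: Condition 1.** Apply Step 2 with $\delta=1/4$ and $j=2$. Then $1/5\le w_i\le8L$ and $\rho\ge r/(8Lp)$. Hence
$$\frac{r}{40Lp}\le s_i\le4L .$$
Since $|X_{t,i}-z_i|\le8L$, the first inequality of Condition 1 holds as soon as $D\ge3200L^2p\sqrt\kappa$. By (2), this follows from $n\ge Cp^8\kappa L^9$.

For the second inequality, let $a=1/(5p)$. As in (5), $f((1-a)x+aue_i)\ge f(x)/e$ for $|u|\le r$. So the marginal density of the other coordinates at $(1-a)x_{-i}$ is at least $(2ar/e)\sup_{x_i}f(x)$. Integration gives
$$\int\sup_{x_i}f\,dx_{-i}\le Cp/r .$$
The state before each update has law $F$, so $\Pr(|X_{t,i}-X_{t-1,i}|\le u)\le Cup/r$. Take $u=4Le^{-4L}$ and sum over the $4np$ updates. The total is at most $e^{-2L}$.

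**Step 4: Conditions 2 and 3.** By (F1), $V(X_{2n})\le\inf V+6pL$ except with probability $2^pe^{-3pL}\le e^{-2L}$. This implies Condition 3 and completes the proof for $T_f$.

For Condition 2 we need an exponential lower bound on depth, of the kind studied by Brazitikos, Giannopoulos and Pafis (2024). For $y\in K$ and any Borel set $S$, log-concavity gives
$$F\Big(\frac{y+S}{2}\Big)\ge2^{-p}\int_S\{f(x)f(y)\}^{1/2}dx\ge2^{-p}e^{-5p/2}F(S).$$
Let $S$ range over the closed halfspaces containing 0. By (F3), $K/2\subset\mathcal D_\delta$ with $\delta=e^{-5p}$. Taking $y=0\in K$ and $S=K$ gives $F(K/2)\ge\delta$.

If $n\ge Cp^8e^{5p}\kappa L^9$, then (12) and Step 2 apply with this $\delta$. Except with probability $2e^{-2L}$, batch 1 visits $K/2$ and $K/2\subset H_4$. This gives Condition 2 and completes the proof for $T_X$. ∎
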